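Claude

*Autonomous unpublished manuscript*

Research Note

# Anonymous convex bid formats and repeated b-matching

## Abstract

Winner determination in combinatorial auctions is NP-hard, but Tennenholtz showed that b-matching solves it for several bid formats. Each of his b-matching formats is closed under renaming the goods, under averaging two bids, and under raising item prices. We classify all formats with these three properties, in auctions that also accept bids for single goods. Such a format is either NP-hard or solvable by polynomially many b-matchings. The tractable formats consist of *dented volume bids*, which combine item prices, a concave volume schedule, and arbitrary bundle-specific discounts at non-consecutive sizes where the schedule is linear. These bids may have exponentially many independent parameters. Nevertheless, an optimal allocation can be found with polynomial communication, while value and demand queries need exponentially many steps. The algorithm rests on a theorem that needs neither symmetry nor convexity: if all bids are valuated Δ-matroids, then after one unit of supply is removed, at most one bidder has to move to a different piece of her bid.

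**Keywords:** Combinatorial auctions; b-matching; Bidding languages; Valuated Δ-matroids

## 1. Introduction

The designer of a combinatorial auction has to decide which bids to accept. If the bids are too restricted, bidders cannot express complementarities or volume effects. If they are unrestricted, computing an optimal allocation is NP-hard [14]. Tennenholtz [18] found five formats that lie between these extremes and can be solved by b-matching: quantity-constrained bids, binary bids, almost-additive bids, and two kinds of symmetric bids for triples. Each needed its own construction, and most needed side conditions on the prices. It is natural to ask how far this list extends, and whether some other technique would extend it further.

We answer both questions for formats of the kind he considered. His formats treat all goods alike, they are described by linear inequalities on the prices, and they allow item prices to be raised. For every format with these properties we prove that either all of its bids have one explicit form, or winner determination for the format together with single-good bids is NP-hard. In the first case a polynomial number of b-matchings suffices. Thus, unless P = NP, no technique solves a format of this kind that repeated b-matching does not.

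The tractable side is much larger than the known examples suggest. A bidder may, for instance, quote item prices and then attach a separate, arbitrary discount to every proper bundle of odd size. She does not have to send these discounts to the seller. We give a protocol with polynomial communication, and show that value and demand queries cannot replace it. Nisan and Segal proved that polynomial communication suffices for gross substitutes [13], and gave an earlier class of valuations that separates communication from demand queries [12].

The closest earlier work comes from two directions. The first is the general factor problem, in which each node of a graph has a list of allowed degrees with no two consecutive gaps. Cornuéjols [5] solved its feasibility version. Weighted versions were solved by Dudycz and Paluch [6], Kobayashi [10], Shao and Živný [17], and Shao and Xu [16]. In our terms, a gap is an infinite discount on all bundles of one size. Such a constraint need not have a matching gadget [17], which is why we use more than one b-matching. Anshelevich and Karagiozova [1] treated non-additive costs on triples.

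The second direction is constraint satisfaction with two occurrences per variable. Feder [7] showed that Δ-matroids are the critical constraints there, and solved the unweighted problem when the forbidden tuples are pairwise non-adjacent. Kazda, Kolmogorov and Rolínek [9] solved the unweighted problem for even Δ-matroids and some larger classes. Mömke [11] gave optimality certificates in the valuated even case. The bids studied here are weighted, are not even, and are not functions of item prices and bundle size alone.

Section 2 contains the definitions, and Section 3 introduces dented volume bids. Sections 4 and 5 give the algorithm. Section 6 proves the classification, and Section 7 treats communication. We do not classify formats that lack symmetry or convexity, although Theorem 1 and the hardness proof apply to them.

## 2. Preliminaries

An instance of *b-matching* is a graph with edge weights in which every node is required to have degree exactly, or at most, a given number. A maximum-weight set of edges meeting these requirements can be found, or shown not to exist, in polynomial time [15].

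A *bid* on a nonempty set $A$ of goods is a function $v:2^A\to\mathbb Q\cup\{-\infty\}$ that is finite somewhere. A bundle is *acceptable* if its value is finite. The value $-\infty$ expresses quantity limits and guarantees. We do not require monotonicity.

In an auction, bidder $i$ submits a bid $v_i$ on a set $A_i$, and good $j$ has $s_j$ units. In the standard case every $s_j$ is 1. An *allocation* gives each bidder an acceptable bundle $X_i$ so that good $j$ lies in at most $s_j$ bundles. The *combinatorial auction problem* (CAP) is to find an allocation maximizing the revenue $\sum_i v_i(X_i)$, or to report that there is none. A *single-good bid* offers 0 for the empty bundle and a non-negative price for one good.

For a price vector $q$, whose entries may have either sign, let $q(S)=\sum_{a\in S}q_a$. We write $S+a$ for $S\cup\{a\}$ and $S\triangle a$ for $S\triangle\{a\}$. The *interval* $[S,T]$ consists of the sets $R$ with $S\cap T\subseteq R\subseteq S\cup T$.

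**Definition 1.** Two distinct acceptable bundles $S,T$ form a *tie* of $v$ if, for some prices $q$, they are the only maximizers of $v-q$. The bid is *pairwise* if $|S\triangle T|\le2$ for every tie.

To exhibit a tie it is enough to make $S$ and $T$ the only maximizers within $[S,T]$. Very high or very low prices on the goods outside $S\triangle T$ then exclude all other bundles.

Up to sign, pairwise bids are the valuated Δ-matroids of Cheung, Chin, Liu and Vinzant [4]. They form a demand type in the sense of Baldwin and Klemperer [2].

## 3. Dented volume bids

Consider a buyer who uses goods two at a time. Her offer for an even number of goods is determined by item prices and a volume discount. An odd bundle leaves something unused, and the resulting loss may depend on the whole bundle in an irregular way. The following definition covers this situation.

**Definition 2.** A *dented volume bid* on $A$ is specified by:

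1. item prices $p$, and a concave function $\psi$ on an integer interval $\{l,\dots,u\}$, where $0\le l\le u\le|A|$;
2. a set $J\subseteq\{l+1,\dots,u-1\}$ with no two consecutive elements, such that $2\psi(j)=\psi(j-1)+\psi(j+1)$ for each $j\in J$;
3. a discount $d(S)\in[0,\infty]$ for each bundle, where $d(S)=0$ unless $|S|\in J$.

Its value is
$$v(S)=p(S)+\psi(|S|)-d(S)$$
when $l\le|S|\le u$, and $-\infty$ otherwise.

As an input, the bid gives for each $j\in J$ a default discount $d_j\in[0,\infty]$, together with a list of the bundles of size $j$ that have smaller discounts and the values of these discounts. Every dented volume bid can be written in this way, by taking $d_j=\infty$.

For prices $q$, put $G(S)=p(S)+\psi(|S|)-q(S)$. At a size $j\in J$, the three points of $\psi$ at $j-1,j,j+1$ lie on a line, and $\psi$ lies on or below this line. Hence, if $|S|\in J$ and $l\le|T|\le u$, then
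$$G(T)-G(S)\le\sum_{a\in S\triangle T}\bigl(G(S\triangle a)-G(S)\bigr).\tag{1}$$

**Lemma 1.** *A dented volume bid is pairwise. If $S,T$ is a tie with $|S\triangle T|=2$, then $|S|,|T|\notin J$, and either $|S|=|T|$ or the size between them belongs to $J$.*

**Proof.** Let $S,T$ be a tie at prices $q$ with $|S\triangle T|\ge2$, and let $\mu$ be the maximum of $v-q$.

Suppose that $|S|\in J$. For $a\in S\triangle T$, the bundle $S\triangle a$ has no discount and is not a maximizer. Therefore $G(S\triangle a)<\mu\le G(S)$. All terms on the right of (1) are negative, so $G(T)\le G(S\triangle a)<\mu$ for any such $a$. This is a contradiction. Thus $|S|\notin J$, and likewise $|T|\notin J$.

Suppose that there are $a\in S\setminus T$ and $b\in T\setminus S$. Exchanging $a$ and $b$ preserves both sizes and the sum of the two utilities. The two resulting bundles are therefore maximizers, and so $S\triangle T=\{a,b\}$.

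Finally suppose that $S\subset T$. Add the goods of $T\setminus S$ to $S$ in non-increasing order of $p_a-q_a$. Along this chain $G$ is concave and equals $\mu$ at both ends, so it is at least $\mu$ throughout. No intermediate bundle is a maximizer, so every intermediate size belongs to $J$. Since $J$ has no two consecutive elements, there is exactly one intermediate size. □

## 4. Removing one unit of supply

This section concerns arbitrary pairwise bids. We cut a bid into pieces in such a way that demand passes between pieces only by adding or dropping a single good.

**Definition 3.** A *labelling* of a pairwise bid assigns a label to every acceptable bundle, so that the two bundles of any tie with $|S\triangle T|=2$ have the same label.

The parity of $|S|$ is always a labelling. The labelling used in Section 5 is much finer.

**Theorem 1.** *Consider an auction with labelled pairwise bids, and let $X$ be an optimal allocation. Remove one unit of one good. If an allocation still exists, then there is an optimal allocation $Y$ for the new supply such that $X_i$ and $Y_i$ have the same label for all but at most one bidder $i$.*

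We prove this in a more general setting. A *network* consists of finitely many nodes. Each node has its own set of *ports*, and a labelled pairwise bid on that set. There is also a set $W$ of disjoint pairs of ports, called *wires*. A port that belongs to no wire is *free*.

A *state* is a set of ports that meets every node in an acceptable bundle. Its value $F$ is the sum of the values of these bundles. A *$W$-state* is a state that contains both ports or neither port of each wire. For states $x,y$ define
$$\rho_W(x,y)=\#\{\text{free ports in }x\triangle y\}+\#\{\text{nodes at which the labels of }x\text{ and }y\text{ differ}\}.$$
This function satisfies the triangle inequality.

Two distinct $W$-states $x,y$ are *$W$-adjacent* if, for some prices $q$ on the ports, they are the only maximizers of $F-q$ among the $W$-states in $[x,y]$. We shall use the following criterion.

> (∗) Let $a\in x\triangle y$, and divide the $W$-states in $[x,y]$ into two groups according to whether they contain $a$. If at some prices each of $x$ and $y$ is the unique best state in its group, then $x$ and $y$ are $W$-adjacent.

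Indeed, changing the price of $a$ makes $x$ and $y$ equally good without changing the order within either group.

**Lemma 2.** *If $x$ and $y$ are $W$-adjacent, then $\rho_W(x,y)\le2$.*

**Proof.** We use induction on $|W|$. If there are no wires, the maximizers in $[x,y]$ form a product over the nodes. Hence $x$ and $y$ differ at only one node, where they form a tie. They differ either in one port, or in two ports and no label.

Now let $\{a,b\}\in W$, and let $W'$ be obtained by deleting this wire. If every $W'$-state in $[x,y]$ is a $W$-state, then $x$ and $y$ are $W'$-adjacent. In that case $\rho_W(x,y)\le\rho_{W'}(x,y)\le2$.

Otherwise $a,b\in x\triangle y$. After possibly exchanging the names of $a$ and $b$, some $W'$-state in $[x,y]$ agrees with $y$ on $a$ and with $x$ on $b$. Perturb the prices slightly, so that all states have distinct utilities while $x$ and $y$ remain better than all other $W$-states in $[x,y]$. Let $z$ be the best $W'$-state in $[x,y]$ that agrees with $y$ on $a$ and with $x$ on $b$.

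Every $W'$-state in $[x,z]$ agrees with $x$ on $b$. Those that also agree with $x$ on $a$ are $W$-states other than $y$, so the best of them is $x$. The best of the remaining ones is $z$. By (∗), $x$ and $z$ are $W'$-adjacent. Since $x\triangle z$ contains $a$ but not $b$, induction gives
$$\rho_W(x,z)=\rho_{W'}(x,z)-1\le1.$$
The same argument, applied to $[z,y]$ and the port $b$, gives $\rho_W(z,y)\le1$. The triangle inequality completes the proof. □

**Proof of Theorem 1.** Create a node for each bidder $i$, with a port for each good in $A_i$. Create a node for each good $j$, with a port for each bidder interested in $j$, and wire corresponding ports together. The node of the good that loses a unit gets one additional free port $t$.

The node of good $j$ has value 0 on sets of at most $s_j$ ports and $-\infty$ on larger sets, where $s_j$ is the original supply. This bid is pairwise by Lemma 1, and we give it a constant label. The $W$-states without $t$ correspond to the original allocations. Those with $t$ correspond to the allocations for the reduced supply.

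Let $x$ correspond to $X$. Among the $W$-states of maximum value that contain $t$, choose $y$ with $|x\triangle y|$ minimum. Then $y$ is the unique best $W$-state in $[x,y]$ containing $t$. Subtract $\varepsilon|z\triangle x|$ from the value of every state $z$; up to a constant, this is a system of prices. For small $\varepsilon>0$, the state $y$ remains the unique best in its group, and $x$ becomes the unique best in the group without $t$.

By (∗) and Lemma 2, $\rho_W(x,y)\le2$. The port $t$ contributes 1, so at most one label differs. □

### 4.1. Discussion of the proof technique

When a unit disappears, one bidder loses it. She may take another good in its place, or release a good that she wanted only together with it. This affects a second bidder, and so on. A bidder who passes the disturbance on changes two goods and keeps her label. Only the bidder at whom the chain ends changes a single good.

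This picture is not a proof, because a chain may return to a bidder many times and her changes need not be independent. Lemma 2 avoids chains altogether. Its method of making two optima tie, relaxing one constraint, and splitting at a third point is adapted from Lemma 2 of Shao and Xu [16]. They relax a degree list by inserting a missing degree. We delete a wire instead, and this is what allows arbitrary pairwise bids and labellings. Without weights and labels, Lemma 2 expresses the known closure of Δ-matroids under composition [3].

## 5. Repeated b-matching

**Theorem 2.** *The CAP with dented volume bids is solvable in polynomial time, by a polynomial number of b-matching computations. The bids may have any size, and the goods may have several units.*

**Proof.** We first cut each bid into pieces. A *run* is a maximal sequence $r,r+2,\dots,r'$ of sizes in $\{l,\dots,u\}\setminus J$ whose intermediate sizes $r+1,r+3,\dots,r'-1$ all belong to $J$. Every size in $\{l,\dots,u\}\setminus J$ lies in exactly one run. The pieces are the following functions, each equal to $-\infty$ where it is not specified:

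1. for each run, $p(S)+\psi(|S|)$ on the bundles whose size lies in the run;
2. for each $j\in J$ with $d_j<\infty$, $p(S)+\psi(j)-d_j$ on the bundles of size $j$;
3. for each listed bundle $S$, the value $v(S)$ on that bundle alone.

Label a bundle whose size is outside $J$ by the piece of its run. Label a listed bundle by its own piece, and any other acceptable bundle by the default piece of its size. By Lemma 1 this is a labelling. Every piece is at most $v$, and it equals $v$ on the bundles that it labels.

Next we show that an auction in which every bidder is restricted to one piece is a b-matching problem. Create a node of degree at most $s_j$ for each good $j$. Consider a bidder whose piece has sizes $r,r+2,\dots,r'$, where $r=r'$ for pieces of the second and third kinds. Create a node $x$ of degree exactly $r'$, and join it to each good $a$ that occurs in the piece by an edge of weight $p_a$.

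For $t=1,\dots,(r'-r)/2$, add two nodes $y_t,y'_t$ of degree exactly 1, and the three edges of the triangle $x,y_t,y'_t$. The edge $xy_t$ has weight
$$\psi(r'-2t)-\psi(r'-2t+2),$$
and the other two edges have weight 0. Each triangle uses either zero or two units of the degree of $x$. If the bidder receives $r'-2t$ goods, then $t$ triangles use $x$. The triangle weights are non-increasing because $\psi$ is concave, so it is best to use the first $t$, whose weights sum to $\psi(r'-2t)-\psi(r')$. The construction therefore reproduces the piece up to a known additive constant.

The algorithm starts with one unit of each good for every bidder interested in it. It is then optimal to give every bidder a favourite bundle, which is found by sorting item prices and scanning the pieces. The surplus units are removed one at a time.

After each removal, try every bidder $i$ and every piece of her bid. Restrict $i$ to that piece, restrict every other bidder to the piece that labels her current bundle, and solve the b-matching problem. Keep the best allocation found.

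No trial overstates the revenue of an allocation. If an allocation exists, then by Theorem 1 some trial attains the optimal revenue. Hence the allocation kept is optimal, and if all trials are infeasible then so is the auction. Let $N=\sum_i|A_i|$, and let $L$ be the total number of pieces. There are at most $N$ removals and $NL$ b-matchings, and $L$ is polynomial in the input size. □

## 6. The classification

We now show that, among anonymous convex formats, Theorem 2 cannot be extended.

**Definition 4.** An *anonymous convex format* is a nonempty set $\mathcal F$ of bids on $\{1,\dots,k\}$, all with the same acceptable bundles, that is closed under:

1. permuting the goods;
2. taking convex combinations with rational coefficients;
3. adding non-negative rational item prices.

A bidder uses the format by choosing a member of $\mathcal F$ and $k$ distinct goods to which it refers.

For fixed bid size and quantity limit, each of the five b-matching formats of [18] satisfies this definition.

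**Theorem 3.** *Fix any collection of anonymous convex formats. Consider auctions whose bids are single-good bids or members of these formats, given as tables of values.*

1. *If every member of every format is a dented volume bid, then the CAP is solvable in polynomial time by repeated b-matching.*
2. *Otherwise the CAP is NP-hard, even with one unit of each good.*

### 6.1. Formats of pairwise bids

We need a test for ties. Let $S\ne T$ be acceptable for a bid $w$, and let $\Lambda$ be an affine function of the bundle.

> (∗∗) Suppose that $w-\Lambda$ is non-negative at $S$ and $T$, positive at one or both of them, and non-positive on the rest of $[S,T]$. Then $S,T$ is a tie.

To see this, let $\alpha$ and $\beta$ be the values of $w-\Lambda$ at $S$ and $T$. The function $\theta(R)=|R\triangle S|/|S\triangle T|$ is affine on $[S,T]$. The function $w-\Lambda-\alpha(1-\theta)-\beta\theta$ is zero at $S$ and $T$, and negative on the rest of the interval.

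**Lemma 3.** *If all members of an anonymous convex format are pairwise, then all are dented volume bids. The parameters of a member can be computed from its table in polynomial time.*

**Proof.** Let $v\in\mathcal F$. By symmetry, whether a bundle is acceptable depends only on its size.

If $k\le2$, subtracting suitable item prices leaves a function of the size alone. Either this function is concave on an interval, or $k=2$ and it becomes linear when its value at size 1 is raised. In the latter case take $J=\{1\}$. From now on let $k\ge3$.

Write $v^\sigma(S)=v(\sigma S)$, and let $\bar v\in\mathcal F$ be the average of $v^\sigma$ over all permutations $\sigma$. Then $\bar v(S)=\varphi(|S|)$, where $\varphi(j)$ is the average of $v$ over the bundles of size $j$. Let $l$ and $u$ be the smallest and largest acceptable sizes. Let $\psi$ be the least concave function above $\varphi$ on $\{l,\dots,u\}$, and put
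$$J=\{j:\varphi(j)<\psi(j)\}.$$
Call the sizes in $\{l,\dots,u\}\setminus J$ *regular*. The sizes $l$ and $u$ are regular, and $\psi$ is linear between consecutive regular sizes.

*Step 1: $J$ has no two consecutive elements.* Otherwise there are consecutive regular sizes $i,i'$ with $i'-i\ge3$. Take bundles $S\subset T$ of these sizes. On $[S,T]$, the function $\psi(|R|)$ is affine, equals $\bar v$ at $S$ and $T$, and exceeds $\bar v$ elsewhere. So $S,T$ is a tie of $\bar v$, which contradicts the assumption that $\bar v$ is pairwise.

*Step 2: there are item prices $p$ with sum zero such that $v(S)=p(S)+\psi(|S|)$ at all regular sizes.* Fix distinct goods $a,b$. Call a set $R$ that contains neither of them *admissible* if $|R|+1$ is regular, and put
$$c(R)=v(R+a)-v(R+b).$$
We claim that $c$ is constant on admissible sets.

Suppose not, and choose admissible $R,R'$ with $c(R)>c(R')$ and $|R\triangle R'|$ minimum. No other set in $[R,R']$ is admissible, since its value would have to equal both $c(R)$ and $c(R')$. In particular, no regular size lies strictly between $|R|+1$ and $|R'|+1$. Hence there is an affine function $\ell\ge\psi$ of the size that agrees with $\psi$ at $|R|+1$ and $|R'|+1$.

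Let $\tau$ exchange $a$ and $b$. For small rational $\varepsilon>0$, the bid $w=\bar v+\varepsilon(v-v^\tau)$, defined on the acceptable bundles, is a convex combination of the bids $v^\sigma$. It therefore belongs to $\mathcal F$. Put
$$\Lambda(S)=\ell(|S|)+\varepsilon\,\frac{c(R)+c(R')}{2}\,\bigl(\mathbf 1_{a\in S}-\mathbf 1_{b\in S}\bigr).$$
On the interval $[R+a,R'+b]$, the function $w-\Lambda$ behaves as follows.

- At $R+a$ and $R'+b$ it equals $\varepsilon(c(R)-c(R'))/2>0$.
- At $R+b$ and $R'+a$ it is negative.
- At a bundle containing both or neither of $a,b$, it equals $\varphi-\ell\le0$.
- Every remaining bundle has a size that is not regular. It is either unacceptable or has $\varphi<\ell$, so the function is negative there for small $\varepsilon$.

By (∗∗), $R+a$ and $R'+b$ form a tie of $w$. They differ in at least three goods, a contradiction. This proves the claim; call the constant $c_{ab}$.

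If no size in $\{1,\dots,k-1\}$ is regular, take $p=0$. Otherwise let $j$ be such a size. For distinct goods $a,b,g$ we have $c_{ab}+c_{bg}=c_{ag}$. When $j\le k-2$, this follows by using one set $R$ of size $j-1$ that avoids all three goods. When $j=k-1$, it follows by using the complements of single goods.

Thus $c_{ab}=p_a-p_b$ for some $p$ with sum zero. At a regular size, $v-p$ is unchanged when one good is exchanged for another. It therefore equals its average over that size, which is $\varphi=\psi$.

*Step 3: the excess $e(S)=v(S)-p(S)-\psi(|S|)$ is never positive.* For acceptable $S$ with $|S|\in J$, define
$$\delta_S=\psi(|S|)-\varphi(|S|)>0,\qquad r(S)=e(S)/\delta_S.$$
The average of $r$ over the bundles of any one size is $-1$. Suppose that $r$ is positive somewhere.

For rational convex coefficients $\alpha=(\alpha_\sigma)$, put $r_\alpha(S)=\sum_\sigma\alpha_\sigma r(\sigma S)$. Choose $\alpha$ so that $r_\alpha$ is positive somewhere, and so that an equality $r_\alpha(S)=r_\alpha(S')$ holds only when $r(\sigma S)=r(\sigma S')$ for every $\sigma$. This is possible because the first condition defines a nonempty open subset of the simplex, and the second excludes finitely many proper hyperplanes.

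Let $S$ maximize $r_\alpha$. We claim that $r_\alpha(S')<r_\alpha(S)$ whenever $|S\triangle S'|=2$ and $r_\alpha(S')$ is defined. Otherwise $r(\sigma S)=r(\sigma S')$ for all $\sigma$. The pairs $\{\sigma S,\sigma S'\}$ connect all bundles of size $|S|$, because two such bundles that differ by one exchange either form such a pair or have a common partner. Hence $r$ is constantly $-1$ at this size, contradicting $r_\alpha(S)>0$.

Choose a rational $t\in(0,1)$ such that $(1-t)/t$ is less than $r_\alpha(S)$ and greater than all these values $r_\alpha(S')$. Let
$$w=(1-t)\bar v+t\sum_\sigma\alpha_\sigma v^\sigma\in\mathcal F.$$
For suitable item prices $p'$, the difference $w(R)-p'(R)-\psi(|R|)$ is zero at regular sizes. At acceptable sizes in $J$ it equals $\delta_R\bigl(t\,r_\alpha(R)-(1-t)\bigr)$. It is thus positive at $S$, and non-positive at the acceptable bundles at distance one or two from $S$.

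Let $j=|S|$. Since $1\le j\le k-1$ and $k\ge3$, there is a bundle $T$ at distance three from $S$ with $|T|=j-1$ or $|T|=j+1$. Its size is regular by Step 1. Let $\ell\ge\psi$ be the line that agrees with $\psi$ at $j-1,j,j+1$. Then (∗∗), with $\Lambda(R)=p'(R)+\ell(|R|)$, shows that $S,T$ is a tie of $w$. This is a contradiction.

We may therefore take $d=-e$. The parameters are computed from the averages $\varphi$, their concave envelope, and the differences $c_{ab}$. □

### 6.2. The remaining formats

The next argument follows the standard reductions for constraints that are not Δ-matroids [5,7].

**Lemma 4.** *Suppose that a set of bids is closed under adding non-negative rational item prices and contains a bid that is not pairwise. Then the CAP for these bids and single-good bids is NP-hard, with one unit of each good.*

**Proof.** Let $S,T$ be a tie of $v$ at prices $q$, with $|S\triangle T|\ge3$ and $|T\setminus S|\ge|S\setminus T|$. We may take $q$ rational. Choose a positive rational $P\ge\max_a q_a$, and obtain $v'$ by adding the item prices $P-q_a$ to $v$. Then $S$ and $T$ are the only maximizers of $v'(R)-P|R|$. Let $\mu$ be this maximum.

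Consider an auction with $M$ goods, $K$ copies of $v'$, and some single-good bids of price $P$. Its revenue is at most $K\mu+MP$. Equality holds exactly when every copy receives its version of $S$ or $T$ and every good is sold.

We reduce from exact cover by 3-sets [8]. Each element becomes a good with no single-good bid. In the constructions below, every good of a copy that is not mentioned is private to that copy and has a single-good bid, so it can always be sold.

If $|T\setminus S|\ge3$, use one copy for each 3-set, and identify three goods of $T\setminus S$ with its elements.

Otherwise $T\setminus S=\{a,b\}$, and there is a good $g\in S\setminus T$. Use two copies for each 3-set. Identify $a$ of the first copy with $g$ of the second, and give this good no single-good bid. When both copies receive $S$ or $T$, this good is sold exactly once if and only if they make the same choice. Identify $b$ of the first copy and $a,b$ of the second with the three elements.

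In both cases the bidders for a 3-set take all of its elements or none of them. The revenue $K\mu+MP$ is therefore attainable exactly when an exact cover exists. □

**Proof of Theorem 3.** In the first case all members are pairwise by Lemma 1. Lemma 3 computes their parameters. Single-good bids are also dented volume bids, so Theorem 2 applies. In the second case, Lemma 3 shows that some format contains a bid that is not pairwise, and Lemma 4 applies. □

### 6.3. Remark: symmetric bids for triples

Fix numbers $b_1,b_2$. Consider bids on three goods that consist of arbitrary non-negative item prices, a premium $b_1$ for each pair, and a premium $b_2$ for the triple. Such a bid is a dented volume bid exactly when one of the middle terms of the sequence $0,0,b_1,b_2$ lies on or above the chord between its ends. That is,
$$b_2\le\max\{0,\tfrac32b_1\}.$$

In particular, all sub-additive symmetric bids for triples are tractable, without the side conditions of [18, Theorem 4]. In [18, Theorem 5], super-additive bids with $\frac32b_1\le b_2\le2b_1$ are handled by guaranteeing each bidder at least one good. With this guarantee only the sizes 1, 2 and 3 remain, and Theorem 2 applies for all $b_1,b_2$. Without it, and in the presence of single-good bids, the problem is NP-hard whenever $b_2>\frac32b_1\ge0$.

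## 7. Communication and demand queries

A dented volume bid may be far too long to send to the seller. A *value query* asks a bidder for the value of one bundle. A *demand query* names item prices $q$ and asks for a maximizer of $v-q$, with ties broken by a fixed order on the bundles.

**Theorem 4.** *Consider auctions with dented volume bids, and let $N=\sum_i|A_i|$.*

1. *An optimal allocation can be found by broadcasting $O(N^2)$ numbers, each an index or a parameter of a bid. Each bidder's computation is polynomial in the size of her own bid and of the messages.*
2. *Let $m$ be a positive multiple of 4. With two bidders and $m$ goods, an algorithm that uses only value and demand queries and succeeds with probability at least $1/2$ needs at least $\frac12\binom m{m/2}-1$ queries in the worst case. This holds even for finite, increasing bids that value the empty bundle at 0.*

**Proof.** For the first part, run the algorithm of Theorem 2. A piece of bidder $i$ is described by $O(|A_i|)$ numbers. In each round, every bidder announces the piece that labels her current bundle. Each bidder then privately tries all of her own pieces against the announced pieces of the others, and announces a best feasible one if there is one. The seller solves the corresponding b-matchings and announces the best allocation. A round uses $O(N)$ numbers, and there are at most $N$ rounds.

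For the second part, let $j=m/2$ and
$$\psi(i)=4i-2\max\{0,|i-j|-1\}+2(j-1).$$
The first bid is $\psi(|S|)-d(S)$ with $J=\{j\}$. The discount is $1/2$ on a secret bundle $S^*$ of size $j$, and 1 on all other bundles of that size. The second bid is $4|S|$ on even bundles and $4|S|-2$ on odd bundles.

Both are strictly increasing dented volume bids, so an optimal allocation sells all goods. If the first bidder receives $S$, the revenue falls short of $4m+2(j-1)$ by $d(S)$ when $|S|=j$, and by at least 2 otherwise. The unique optimal allocation therefore gives her $S^*$.

Compare her answers with those of the reference bid in which all discounts at size $j$ equal 1. A value query distinguishes the two bids only if it names $S^*$. A demand query at prices $q$ distinguishes them only if $S^*$ maximizes her utility. Writing $G(S)=\psi(|S|)-q(S)$, we then have $G(S^*\triangle a)\le G(S^*)-\frac12$ for every good $a$. By (1), $S^*$ is the unique maximizer of $G$. Hence each query distinguishes at most one choice of $S^*$ from the reference bid.

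Choose $S^*$ uniformly, and fix the random choices of an algorithm that makes at most $Q$ queries. The algorithm succeeds only if $S^*$ is distinguished by a query of its run on the reference bid, or is the output of that run. This has probability at most $(Q+1)/\binom m{m/2}$. □

## 8. Conclusion

We have determined which anonymous convex bid formats have tractable winner determination in the presence of single-good bids. Unless P = NP, they are exactly the formats that consist of dented volume bids, and repeated b-matching solves all of them. The same computation can be distributed among the bidders with polynomial communication, although it cannot be carried out with polynomially many value and demand queries.

The classification of formats without symmetry or convexity is not completed here. Lemma 4 shows that only pairwise bids can be tractable when item prices may be raised. For all pairwise bids, Theorem 1 reduces the CAP to the case in which the parity of each bidder's bundle size is prescribed. Our algorithm additionally needs pieces that b-matching can express, and we do not know whether the CAP is polynomial for arbitrary pairwise bids of bounded size.
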